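\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{nb}{Remark}

\begin{document}

\title{On the Consistency of Firing Rate Estimators for Dependent Interspike Intervals: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When interspike intervals form a Markov chain, the firing rate of a neuron is the hazard rate of an interval given the preceding one. Benedetto, Polito and Sacerdote introduced a kernel estimator of this rate and deduced its uniform strong consistency from theorems on density estimation for ergodic processes. We give a short self-contained proof that uses none of those theorems. A single recursion controls all the bins of the histogram of the intervals, and the kernel estimator lies between two Riemann sums of this histogram. The kernels need not be continuous, and the bandwidth condition $nb_n^4/\ln n\to\infty$ is relaxed to $nb_n^2/\ln n\to\infty$.

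\medskip
\noindent\textit{Keywords:} Conditional hazard rate; Kernel estimator; Histogram; Ergodic Markov chain.
\end{abstract}

\section{Introduction}

The instantaneous firing rate measures how likely a neuron is to spike at a given moment. For independent interspike intervals (ISIs) it is a function of the time since the last spike. For Markov ISIs it also depends on the length of the last completed interval. \citet{BPS} proposed a kernel estimator for this second case. Their Theorem 1 states that it converges uniformly and almost surely when the ISIs are stationary and ergodic, with regular conditional densities.

Their proof passes from densities to survival functions and then to hazard rates. The uniform convergence of the density estimators is taken from the literature, in particular from \citet{OS} and \citet{Arfi}. The difficulty lies in this quoted step. Ergodicity gives no rate of mixing, and by itself it does not make kernel estimators consistent \citep{GL}.

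The customary remedy is to center each observation at its conditional law, which produces martingale differences and an ergodic average \citep{Gy,Del}. Uniformity is usually obtained by covering a compact set with small balls, interpolating inside each ball through the smoothness of the kernel, and summing a martingale exponential inequality over the centers (see for instance the proof of Theorem 2.1 in \citet{WC}).

Our aim is a complete proof without this covering argument. We keep the conditional centering, but apply it only to the counts of a histogram. Each observation falls into exactly one bin, so the conditional variances of the bin indicators add up to at most one. A recursion of a few lines then controls all the infinitely many bins together. The kernel enters afterwards, in a deterministic comparison of upper and lower Riemann sums. Apart from elementary measure theory and the Borel--Cantelli lemma, the only result used is Birkhoff's ergodic theorem for bounded real random variables.

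Both devices have precedents. The sum of hyperbolic cosines in the recursion comes from the balancing games of \citet{Sp}, and its one-step estimate is the usual one behind Bernstein-type inequalities \citep{Fr}. For independent samples, kernels of bounded variation were used by \citet{Na}. Approximation of the kernel by step functions is also classical in that setting, as is our bandwidth condition \citep{BR,DW}.

Section \ref{S2} fixes the notation. Section \ref{S3} states the theorem and shows that it contains the original one. The whole proof is in Appendix \ref{app}.

\section{Definitions of the hazard rates}
\label{S2}

Let the ISIs $T_i$, $i\ge1$, form a stationary Markov chain. We write $f(t)$ for the density of $T_i$ and $f(\tau,t)$ for that of $(T_i,T_{i+1})$. Under our hypotheses both have continuous versions, which we always use. Where $f(\tau)>0$, the transition density is $f(t|\tau)=f(\tau,t)/f(\tau)$. For $t\ge0$ the survival functions are
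\begin{equation}
S(t)=1-\int_0^t f(s)\,ds,\qquad S(t|\tau)=1-\int_0^t f(s|\tau)\,ds,
\end{equation}
and the hazard rates are defined, wherever the denominators are positive, by
\begin{equation}
\label{haz}
h(t)=\frac{f(t)}{S(t)},\qquad h(t|\tau)=\frac{f(t|\tau)}{S(t|\tau)}.
\end{equation}
Thus $h(t|\tau)$ is the firing rate at time $t$ after a spike that ended an ISI of length $\tau$. These formulas also make sense for real-valued $T_i$, and we allow this generality (see Remark \ref{zero}).

\section{Hazard rate estimation}
\label{S3}

Given kernels $K_1,K_2$ and a deterministic bandwidth $b_n>0$, set
\begin{align}
\hat f_n(t)&=\frac1{nb_n}\sum_{i=1}^nK_1\Big(\frac{t-T_i}{b_n}\Big),\label{k1}\\
\hat f_n(\tau,t)&=\frac1{nb_n^2}\sum_{i=1}^nK_1\Big(\frac{\tau-T_i}{b_n}\Big)K_2\Big(\frac{t-T_{i+1}}{b_n}\Big).\label{k2}
\end{align}
The estimators of \citet{BPS} result from substituting \eqref{k1} and \eqref{k2} for the densities in Section \ref{S2}. After clearing the factor $\hat f_n(\tau)$ they read
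\begin{equation}
\label{est}
\hat h_n(t)=\frac{\hat f_n(t)}{1-\int_0^t\hat f_n(s)\,ds},\qquad
\hat h_n(t|\tau)=\frac{\hat f_n(\tau,t)}{\hat f_n(\tau)-\int_0^t\hat f_n(\tau,s)\,ds}.
\end{equation}

\begin{theo}
\label{main}
Let $T_i$, $i\ge1$, be a stationary ergodic Markov chain with Lipschitz conditional densities, and let $K_1,K_2$ be probability densities of bounded variation (hypotheses a1 and a2 of Appendix \ref{app}). Suppose that
\begin{equation}
\label{band}
b_n\to0,\qquad \frac{nb_n^2}{\ln n}\to\infty .
\end{equation}
Let $M>0$. If $S(M)>0$, then
\begin{equation}
\label{c1}
\lim_{n\to\infty}\ \sup_{t\in[0,M]}\big|\hat h_n(t)-h(t)\big|=0\qquad\text{a.s.}
\end{equation}
If $I$ is a compact set with $f(\tau)>0$ and $S(M|\tau)>0$ for all $\tau\in I$, then
\begin{equation}
\label{c2}
\lim_{n\to\infty}\ \sup_{(\tau,t)\in I\times[0,M]}\big|\hat h_n(t|\tau)-h(t|\tau)\big|=0\qquad\text{a.s.}
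\end{equation}
\end{theo}

\begin{nb}
Theorem 1 of \citet{BPS} is the case $I=[0,M]$. Indeed, a1 is their hypothesis h3, and a2 is among their standing assumptions on the kernels. Their bandwidth, written both $c_n$ and $b_n$, tends to zero with $nb_n^4/\ln n\to\infty$, which implies \eqref{band}. Their h4 gives $f>0$ on $[0,M]$. Positivity of the survival functions says only that the hazard rates \eqref{haz} are defined on the sets considered. Their statement presupposes it, and they record it in the remark after their Lemma 1. We do not use their hypotheses h1, h2 and h5, the condition $|t|K_j(t)\to0$, or the strict positivity of $K_1$.
\end{nb}

\begin{nb}
\label{zero}
There is a reason for allowing a general $I$. The density of a positive variable vanishes at $0$ if it is continuous on $\R$. Hence the original h2 (continuity on $\R$) and h4 (positivity around $[0,M]$) hold together only if $T_i$ can be negative. Theorem \ref{main} covers that case, and it covers true ISIs with $I\subset(0,\infty)$.

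Requiring the regularity only on $[0,\infty)$ would make the statement false. For independent unit exponential ISIs and $K_1>0$,
\[
\e\,\hat h_n(0)=\int_0^\infty K_1(-u)e^{-b_nu}\,du\le\int_{-\infty}^0K_1(u)\,du<1=h(0),
\]
so \eqref{c1} fails by Fatou's lemma.
\end{nb}

\begin{example}[Dependent gamma ISIs]
Let $f(t)=\theta^2te^{-\theta t}$ for $t\ge0$ and $f(t)=0$ otherwise, with distribution function $F$. For $|\alpha|<1$ take the Farlie--Gumbel--Morgenstern transition density
\[
f(t|\tau)=f(t)\big[1+\alpha(1-2F(\tau))(1-2F(t))\big].
\]
It leaves $f$ invariant, and the chain is ergodic because $f(t|\tau)\ge(1-|\alpha|)f(t)$. The function $f(t|\tau)$ is bounded by $\theta$, with Lipschitz constants at most $3\theta^2$ in $t$ and $\theta^2$ in $\tau$. Hence a1 holds for $0<\theta\le1/2$, and Theorem \ref{main} applies to every $M$ and every compact $I\subset(0,\infty)$.
\end{example}

\section{Conclusions}

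The consistency of the firing rate estimator reduces to a bound on bin counts. The probabilistic part of the proof never sees the kernel, so the kernel needs no H\"older continuity. The bound does not depend on the number of bins, so there is no covering to count and no tail to truncate. Finally, the form \eqref{est} removes the need for separate results on the conditional density and on the survival functions.

\appendix

\section{Hypotheses and proof of Theorem \ref{main}}
\label{app}

On $\R^2$ we use the norm $|y|=|y_1|+|y_2|$. The hypotheses are as follows.
\begin{enumerate}
\item[a1.] Given $T_1,\dots,T_{i-1}$, the variable $T_i$ and the pair $(T_i,T_{i+1})$ have conditional densities that are $1$-Lipschitz on $\R$ and on $\R^2$, respectively.
\item[a2.] $K_1$ and $K_2$ are probability densities on $\R$ with total variation at most $V<\infty$.
\end{enumerate}

We begin with the bound on bin counts.

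\begin{lemma}
\label{bins}
Let $Z_1,\dots,Z_m$ be random vectors in $\R^d$ adapted to a filtration $(\mathcal G_k)_{k\ge0}$, and let $Q$ range over a countable Borel partition of $\R^d$. Suppose that $p_k(Q)=\p(Z_k\in Q\,|\,\mathcal G_{k-1})\le v$ for all $k$ and $Q$, where $v\in(0,1]$ is a constant. Put $D_k(Q)=\sum_{j=1}^k\big(\mathbf 1_Q(Z_j)-p_j(Q)\big)$. Then, for $0<\eps\le1$ and $n\ge m$,
\begin{equation}
\label{tail}
\p\Big(\sup_Q|D_m(Q)|>2\eps nv\Big)\le\frac2v\,e^{-\eps^2nv}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\mathcal G_{k-1}$, the increment $\xi=\mathbf 1_Q(Z_k)-p_k(Q)$ has mean zero and variance at most $p_k(Q)$, and $|\xi|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\e(e^{\pm\eps\xi}|\mathcal G_{k-1})\le1+\eps^2p_k(Q)$. Therefore $u_k(Q)=\cosh(\eps D_k(Q))-1\ge0$ satisfies
\begin{align*}
\e\big(u_k(Q)\,|\,\mathcal G_{k-1}\big)&\le\big(1+\eps^2p_k(Q)\big)\big(u_{k-1}(Q)+1\big)-1\\
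&\le(1+\eps^2v)\,u_{k-1}(Q)+\eps^2p_k(Q).
\end{align*}
Let $W_k=1/v+\sum_Qu_k(Q)$. Summing over $Q$ and using $\sum_Qp_k(Q)=1$ gives
\[
\e W_k\le(1+\eps^2v)\,\e W_{k-1},\qquad W_0=1/v,
\]
so $\e W_m\le e^{\eps^2nv}/v$. As $v\le1$, we have $W_m\ge\cosh(\eps D_m(Q))$ for every $Q$. Thus $W_m\ge\frac12e^{2\eps^2nv}$ on the event in \eqref{tail}, and Markov's inequality ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We treat \eqref{k1} and \eqref{k2} together. For $d=1$ let $X_i=T_i$ and $K=K_1$. For $d=2$ let $X_i=(T_i,T_{i+1})$ and $K(u)=K_1(u_1)K_2(u_2)$. Denote by $g$ the density of $X_i$ and by $\hat g_n$ its estimator.

By stationarity we may start the chain at $T_0$. By a1 and the Markov property, the density of $X_i$ given $\mathcal F_{i-1}=\sigma(T_0,\dots,T_{i-1})$ is a $1$-Lipschitz function $q_i=q(\cdot\,|T_{i-1})$. Moreover $q_i\le2$, because $q_i(y)>2$ would force $q_i>1$ on the unit cube centered at $y$. Hence
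\[
G_n=\frac1n\sum_{i=1}^nq_i\qquad\text{and}\qquad g=\e\,q_1
\]
are $1$-Lipschitz with values in $[0,2]$. By Birkhoff's theorem, almost surely $G_n(y)\to g(y)$ at all rational points $y$. The common Lipschitz bound then gives
\begin{equation}
\label{erg}
G_n\to g\quad\text{uniformly on compact sets, a.s.}
\end{equation}

\smallskip
\noindent\emph{The histogram.} Fix $0<\eps\le\min(1,1/V)$. Partition $\R^d$ by a grid of half-open cubes $Q$ of side $a=\eps b_n$, and let $H_n$ be the function equal to $\#\{1\le i\le n:X_i\in Q\}/(na^d)$ on $Q$. Put $v=2a^d$, so that $\p(X_i\in Q|\mathcal F_{i-1})=\int_Qq_i\le v$.

Since $X_i$ is $\mathcal F_{i+1}$-measurable, Lemma \ref{bins} applies to the odd-indexed terms of $X_1,\dots,X_n$ with $\mathcal G_k=\mathcal F_{2k}$, and to the even-indexed terms with $\mathcal G_k=\mathcal F_{2k+1}$. By \eqref{band}, for large $n$ we have $1/n\le v\le1$ and $\eps^2nv\ge3\ln n$, so the bound \eqref{tail} is at most $2n^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $n$,
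\[
\sup_Q\Big|\sum_{i=1}^n\mathbf 1_Q(X_i)-n\int_QG_n\Big|\le4\eps nv=8\eps na^d .
\]
Divide by $na^d$, and note that $G_n$ varies on each cube by at most $2a$, which is eventually below $\eps$. Almost surely for all large $n$ we obtain
\begin{equation}
\label{hist}
\sup_{\R^d}|H_n-G_n|\le9\eps,\qquad\text{and so}\qquad H_n\le11 .
\end{equation}

\smallskip
\noindent\emph{The kernel.} For $x\in\R^d$ consider the probability density $\varphi(y)=b_n^{-d}K((x-y)/b_n)$. Let $\varphi^-$ and $\varphi^+$ be equal on each cube to the infimum and the supremum of $\varphi$ over that cube. For $d=1$, hypothesis a2 gives $\int(\varphi^+-\varphi^-)\le aV/b_n=\eps V$, so both $\int\varphi^\pm$ are within $\eps V$ of $1$. For $d=2$ the functions $\varphi^\pm$ are products of two such step functions. In both cases
\[
\int(\varphi^+-\varphi^-)\le(1+\eps V)^2-(1-\eps V)^2=4\eps V.
\]
Both $\hat g_n(x)=\frac1n\sum_i\varphi(X_i)$ and $\int\varphi H_n$ lie between the two numbers $\frac1n\sum_i\varphi^\pm(X_i)=\int\varphi^\pm H_n$. Whenever \eqref{hist} holds, it follows that for every $x$
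\begin{align*}
|\hat g_n(x)-G_n(x)|
&\le\int(\varphi^+-\varphi^-)H_n+\int\varphi\,|H_n-G_n|+\int\varphi\,|G_n-G_n(x)|\\
&\le44\eps V+9\eps+\int K(u)\min(b_n|u|,2)\,du .
\end{align*}
The last integral tends to zero by dominated convergence. Letting $\eps\to0$ along a sequence and using \eqref{erg}, we conclude that almost surely $\hat g_n\to g$ uniformly on compact sets, for $d=1$ and for $d=2$.

\smallskip
\noindent\emph{The hazard rates.} Integration over $[0,t]$ with $t\le M$ preserves uniform convergence. Hence, almost surely and uniformly on $[0,M]$ and on $I\times[0,M]$ respectively, the numerators in \eqref{est} converge to the bounded functions $f(t)$ and $f(\tau,t)$, and the denominators converge to $S(t)$ and $f(\tau)S(t|\tau)$. These last two functions are continuous and positive on those compact sets, hence bounded away from zero. The quotients are therefore defined for all large $n$ and converge uniformly, which proves \eqref{c1} and \eqref{c2}.
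\end{proof}

\end{document}
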